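\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof Of The Genial Entropy Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a direct proof of Ralph's Genial Entropy Inequality, which says that $-1-\int f\ln(xf)\,dx\geq 0$ for every monotone decreasing probability density $f$ on $(0,\infty)$. If $F$ is the distribution function, then $xf\leq F$ and $\int f\ln F\,dx=-1$, and these two facts are the whole argument. No approximation, majorization or convexity is used, and no further hypothesis is placed on $f$. The argument also identifies the case of equality. A separate short calculation recovers Ralph's formula for the slide statistic $\rho_1$ and proves his conjectured formula for $\rho_2$.
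\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

We prove the inequality underlying Ralph's \textit{slide statistics}~\cite{R1,R2} by comparing two areas. When a density $f$ decreases on $(0,\infty)$, the rectangle with base $(0,x)$ and height $f(x)$ lies under its graph. The area $xf(x)$ of this rectangle is therefore at most the area $F(x)$ under the graph to the left of $x$. Taking logarithms and averaging gives
\[
G(f)=-1-\int_0^\infty f\ln(xf)\,dx\geq 0.
\]
This is the Genial Entropy Inequality, which is Theorem~2 of~\cite{R2} and Theorem~3 of~\cite{R1}. Both papers reach it through five lemmas. They treat step functions by majorization and Karamata's Inequality, pass to monotone functions by uniform approximation, and then take limits at $0$ and at $\infty$.

The inequality also occurs in information theory under other names. For step functions with steps of equal width, it is a bound that Shannon~\cite{S} used in estimating the entropy of English. When the terms are finite, it says that the layered entropy~\cite{HL,L} of $f$ is at most its differential entropy. That point of view gives the shortest earlier argument we know, in which $f$ is written as a mixture of uniform densities and the concavity of entropy is applied. Our proof needs neither the mixture nor the concavity.

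The comparison of areas is itself classical. Integrating a power of $xf\leq F$ against $f\,dx$ is the standard proof (see~\cite[Chapter~1]{M}) of the inequality $p\int x^{p-1}f^p\,dx\leq(\int f\,dx)^p$ of Hardy, Littlewood and P\'olya~\cite{HLP} for decreasing $f\geq0$ and $p\geq1$, and we borrow the device from there. Wyner~\cite{W} used the cruder estimate $ip_i\leq 1$ for decreasing probabilities to get $\sum p_i\ln i\leq-\sum p_i\ln p_i$. Its continuous form $xf\leq1$ gives only $G(f)\geq-1$. What we add is the observation that the classical device, applied to the logarithm, proves Ralph's theorem outright.

Section~\ref{S:genial} recalls the definitions and gives some examples. Section~\ref{S:inequality} contains the proof, which depends on none of the results just cited, along with the case of equality and the resulting bound for the differential entropy. In Section~\ref{S:derivatives}, we deduce that $\rho_1\geq0$, shorten the derivation of the formula for $\rho_1$ in~\cite[Theorem~7]{R2}, and prove the formula for $\rho_2$ in~\cite[Conjecture~1]{R2}.

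\section{The Genial Entropy}\label{S:genial}

The following two definitions are Ralph's. Throughout, decreasing is meant in the weak sense. A density given on a bounded interval with left endpoint $0$ is extended by zero, which preserves monotonicity and changes none of our integrals.

\begin{definition}\label{D:corner}
A monotone decreasing function $f:(0,\infty)\rightarrow[0,\infty)$ with $\int_0^\infty f\,dx=1$ is called a corner density. We write $F(x)=\int_0^x f(y)\,dy$ for its distribution function.
\end{definition}

Since a corner density is positive near $0$, we have $F(x)>0$ for all $x>0$.

\begin{definition}\label{D:genial}
The genial entropy of a corner density $f$ is
\[
G(f)=-1-\int_0^\infty f\ln(xf)\,dx,
\]
where the integrand is taken to be $0$ wherever $f$ vanishes.
\end{definition}

It is instructive to express $xf(x)$ in terms of $u=F(x)$, as in Table~\ref{Tab:examples}. In each row, $G(f)$ is found by integrating the logarithm of the third column over $0<u<1$ and subtracting the result from $-1$. The third column never exceeds $u$, which is its value for a uniform density.

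\begin{table}[!htb]
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
\textit{Density} & \textit{Positive on} & $xf(x)$ & $G(f)$\\
\hline
$1/b$ & $(0,b)$ & $u$ & $0$\\
\hline
$ax^{a-1}$ for $0<a<1$ & $(0,1)$ & $au$ & $-\ln a$\\
\hline
$1/(1+x)^2$ & $(0,\infty)$ & $u(1-u)$ & $1$\\
\hline
$2/(x(\ln x)^2)$ & $(0,e^{-2})$ & $u^2/2$ & $1+\ln 2$\\
\hline
\end{tabular}
\caption{The area $xf(x)$ as a function of $u=F(x)$.}\label{Tab:examples}
\end{center}
\end{table}

\section{The Genial Entropy Inequality}\label{S:inequality}

We now show that the pattern in the table holds in general. The density may be unbounded or discontinuous, and its support may be unbounded.

\begin{theorem}[The Genial Entropy Inequality]\label{T:main}
For every corner density $f$, the genial entropy exists as an extended real number and $G(f)\geq0$.
\end{theorem}

\begin{proof}
Since $f$ is decreasing,
\begin{equation}\label{E:area}
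xf(x)\leq\int_0^x f(y)\,dy=F(x)\leq1 .
\end{equation}
In particular $f\ln(xf)\leq0$, so its integral exists in $[-\infty,0]$. If $X$ has density $f$, then $F(X)$ is uniform on $(0,1)$. Indeed, for $0<u<1$ there is by continuity a largest $c$ with $F(c)=u$, and $P(F(X)\leq u)=P(X\leq c)=u$. Therefore
\begin{equation}\label{E:main}
\int_0^\infty f\ln(xf)\,dx\;\leq\;\int_0^\infty f\ln F\,dx\;=\;\int_0^1\ln u\,du\;=\;-1,
\end{equation}
which says that $G(f)\geq0$.
\end{proof}

The genial entropy is exactly the amount lost in~\eqref{E:main}, so we can also say when it vanishes.

\begin{corollary}\label{C:equality}
Let $f$ be a corner density and let $b=\sup\{x:f(x)>0\}$. Then
\[
G(f)=\int_0^b f\ln\frac{F}{xf}\,dx ,
\]
and $G(f)=0$ if and only if $b$ is finite and $f=1/b$ on $(0,b)$.
\end{corollary}

\begin{proof}
For the formula, replace $-1$ in Definition~\ref{D:genial} by $\int f\ln F\,dx$. The new integrand is nonnegative by~\eqref{E:area}, and it vanishes when $f=1/b$ on $(0,b)$. Conversely, if $G(f)=0$ then $F(x)=xf(x)$ for almost every $x\in(0,b)$. For any such $x$, the function $f$ is constant on $(0,x]$, because $f(y)>f(x)$ with $0<y<x$ would give $F(x)\geq yf(y)+(x-y)f(x)>xf(x)$. Hence $f$ is constant on $(0,b)$, and the conclusion follows from $\int f\,dx=1$.
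\end{proof}

The bound for the differential entropy in~\cite[Theorem~3]{R2} comes from the same comparison, even when its terms are infinite.

\begin{corollary}\label{C:entropy}
Suppose $X$ has a corner density $f$. If $h(X)=-E(\ln f(X))$ and $E(\ln X)$ exist in $[-\infty,\infty]$, then $h(X)\geq1+E(\ln X)$.
\end{corollary}

\begin{proof}
By~\eqref{E:area}, $-\ln f(X)\geq\ln X-\ln F(X)$ almost surely. The variable $-\ln F(X)$ is integrable with mean $1$, so we may take expectations.
\end{proof}

For comparison, here is an outline of the mixture argument mentioned in Section~\ref{S:intro}. Choose $(X,Y)$ uniformly from the region under the graph of $f$, and let $w(y)$ be the width of that region at height $y$. Given $Y$, the variable $X$ is uniform on $(0,w(Y))$, so $h(X\mid Y)=E(\ln w(Y))$. An exchange of integrals identifies this with $1+E(\ln X)$, and Jensen's Inequality gives $h(X\mid Y)\leq h(X)$. Finally one subtracts to obtain $G(f)\geq0$. To reach all corner densities, the argument must be recast in terms of the mutual information of $X$ and $Y$, since the subtraction can be meaningless. In the last row of Table~\ref{Tab:examples}, for instance, $\ln x=-2/u$, so $E(\ln X)=h(X)=-\infty$ although $G(f)$ is finite.

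The proof of Theorem~\ref{T:main} has no second variable and never splits $\ln(xf)$ into two terms. Its one inequality uses only the fact that the logarithm is increasing.

\section{The Slide Derivatives}\label{S:derivatives}

Ralph applies the inequality to the following quantities.

\begin{definition}\label{D:slide}
Let $f$ be positive and decreasing on a bounded interval $(0,b)$, with $f^s$ integrable for some $s>0$. Its slide function is $\sigma_f(t)=G\big(f^t/\int_0^b f^t\,dx\big)$ for $0\leq t\leq s$. The $k$th right derivative of $\sigma_f$ at $0$, when it exists, is the slide derivative $\psi_k(f)$.
\end{definition}

Since $\sigma_f(0)=0$ and $\sigma_f\geq0$ by Theorem~\ref{T:main}, we have $\psi_1(f)\geq0$ whenever it exists. The slide statistics arise when $f$ is a step function built from data.

\begin{definition}\label{D:numbers}
For a sequence $D$ of numbers $d_1\geq\dots\geq d_n>0$, let $f_D$ equal $d_i$ on $J_i=[\frac{i-1}{n},\frac in)$. If $D$ lists the nearest neighbour distances of a set $U$ of $n\geq2$ points in a metric space, then the $k$th slide statistic of $U$ is $\rho_k(U)=\psi_k(f_D)$.
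\end{definition}

To evaluate these derivatives we need just one summation by parts.

\begin{lemma}\label{L:parts}
Suppose the function $c$ has the value $c_i$ on $J_i$ for each $i$, and let $W(c)=-\int_0^1(1+\ln x)c(x)\,dx$. Then
\begin{align*}
W(c)&=\frac1n\sum_{i=1}^{n-1}i\ln(n/i)(c_i-c_{i+1})\\
&=\frac1n\sum_{i=1}^{n-1}i\ln(i)(c_{i+1}-c_i)+\frac{\ln n}{n}\sum_{i=1}^{n-1}(c_i-c_n).
\end{align*}
\end{lemma}

\begin{proof}
The function $\phi(x)=-x\ln x$ has derivative $-(1+\ln x)$ and vanishes at $0$ and $1$. Hence
\[
W(c)=\sum_{i=1}^n c_i\big(\phi(\tfrac in)-\phi(\tfrac{i-1}n)\big)=\sum_{i=1}^{n-1}\phi(\tfrac in)(c_i-c_{i+1}),
\]
which is the first expression. For the second, write $\ln(n/i)=\ln n-\ln i$ and use $\sum_{i<n}i(c_i-c_{i+1})=\sum_{i<n}(c_i-c_n)$.
\end{proof}

The first formula in the next theorem is~\cite[Theorem~7]{R2} and the second is~\cite[Conjecture~1]{R2}.

\begin{theorem}\label{T:formulas}
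Let $d_1\geq\dots\geq d_n>0$ and put $S_1=\sum_{i=1}^n\ln d_i$, $S_2=\sum_{i=1}^n(\ln d_i)^2$ and $S_3=\sum_{i=1}^{n-1}(\ln(d_i/d_n))^2$. Then all the slide derivatives of $f_D$ exist, and
\[
\psi_1(f_D)=\frac1n\sum_{i=2}^{n-1}i\ln(i)\ln\frac{d_{i+1}}{d_i}+\frac{\ln n}{n}\sum_{i=1}^{n-1}\ln\frac{d_i}{d_n},
\]
\begin{multline*}
\psi_2(f_D)=-\frac1{n^2}\Big(\sum_{i=1}^{n-1}i\ln(i)\ln\frac{d_{i+1}}{d_i}\,\big(2S_1-n\ln(d_id_{i+1})\big)\\
+\ln(n)\big(2(S_1-n\ln d_n)^2-nS_3\big)+nS_2-S_1^2\Big).
\end{multline*}
\end{theorem}

\begin{proof}
Let $v=\ln f_D-S_1/n$, which has the value $v_i=\ln d_i-S_1/n$ on $J_i$ and has integral $0$. Put $V=\int_0^1v^2\,dx$ and $M(t)=\int_0^1e^{tv}\,dx$. The density in Definition~\ref{D:slide} is $e^{tv}/M(t)$, so
\begin{equation}\label{E:sigma}
\begin{split}
\sigma_{f_D}(t)&=-\int_0^1\frac{e^{tv}}{M(t)}\big(1+\ln x+tv-\ln M(t)\big)\,dx\\
&=\frac{W(e^{tv})-tM'(t)}{M(t)}+\ln M(t).
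\end{split}
\end{equation}
Both $M(t)$ and $W(e^{tv})$ are finite sums of exponentials and $M>0$, so this expression is analytic in $t$. We have $M(t)=1+Vt^2/2+O(t^3)$ and $tM'(t)=Vt^2+O(t^3)$. Since $W$ is linear and $W(1)=0$, it follows that
\[
\sigma_{f_D}(t)=W(v)\,t+\big(W(v^2)-V\big)\frac{t^2}{2}+O(t^3).
\]
Thus $\psi_1(f_D)=W(v)$ and $\psi_2(f_D)=W(v^2)-V$. Lemma~\ref{L:parts} with $c=v$ gives the first formula. The second is Lemma~\ref{L:parts} with $c=v^2$, after the substitutions
\begin{align*}
v_{i+1}^2-v_i^2&=-\frac1n\ln\frac{d_{i+1}}{d_i}\,\big(2S_1-n\ln(d_id_{i+1})\big),\\
\sum_{i=1}^{n-1}(v_i^2-v_n^2)&=S_3-2nv_n^2=-\frac1n\big(2(S_1-n\ln d_n)^2-nS_3\big),\\
V&=(nS_2-S_1^2)/n^2.
\end{align*}
The middle line uses $S_3=\sum_{i=1}^n(v_i-v_n)^2=\sum_{i=1}^nv_i^2+nv_n^2$, which holds because $\sum_{i=1}^n v_i=0$.
\end{proof}

The other expression in Lemma~\ref{L:parts} makes the sign of $\rho_1$ visible term by term.

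\begin{corollary}\label{C:rho}
In the setting of Definition~\ref{D:numbers},
\[
\rho_1(U)=\frac1n\sum_{i=1}^{n-1}i\ln(n/i)\ln\frac{d_i}{d_{i+1}}\geq0,
\]
with equality if and only if all the nearest neighbour distances are equal.
\end{corollary}

\begin{proof}
The displayed expression is $W(v)$. Each weight $i\ln(n/i)$ is positive and each $\ln(d_i/d_{i+1})$ is nonnegative.
\end{proof}

\section{Conclusions and Future Work}\label{S:conclusion}

The Genial Entropy Inequality holds because $Xf(X)$ never exceeds the uniformly distributed variable $F(X)$. The same reasoning gives $E(\varphi(Xf(X)))\leq\int_0^1\varphi(u)\,du$ for every increasing integrable function $\varphi$ on $(0,1)$. Ralph's inequality is the case $\varphi(u)=\ln u$, and that of Hardy, Littlewood and P\'olya is the case $\varphi(u)=u^{p-1}$.

Formulas for the higher slide statistics can be obtained by expanding~\eqref{E:sigma} further. We have not addressed the conjectures of~\cite{R2} on the limits of $\rho_k(U)$ for large random samples. Equation~\eqref{E:sigma} expresses $\rho_k(U)$ as a polynomial in the quantities $\int_0^1v^j\,dx$ and $W(v^j)$ for $j\leq k$, so a natural next step is to study the convergence of these moments.

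\begin{thebibliography}{9}

\bibitem{HLP} G. H. Hardy, J. E. Littlewood and G. P\'olya, \textit{Some simple inequalities satisfied by convex functions}, Messenger of Math. \textbf{58} (1929), 145--152.

\bibitem{HL} M. Hegazy and C. T. Li, \textit{Randomized quantization with exact error distribution}, Proc. IEEE Information Theory Workshop, 2022.

\bibitem{L} C. T. Li, \textit{Discrete layered entropy, conditional compression and a tighter strong functional representation lemma}, arXiv:2501.13736 (2025).

\bibitem{M} V. Maz'ya, \textit{Sobolev Spaces with Applications to Elliptic Partial Differential Equations}, 2nd ed., Springer, 2011.

\bibitem{R1} W. J. Ralph, \textit{The slide dimension of point processes}, arXiv:1404.4339 (2014).

\bibitem{R2} W. J. Ralph, \textit{Slide statistics and financial returns}, arXiv:1503.05629 (2015).

\bibitem{S} C. E. Shannon, \textit{Prediction and entropy of printed English}, Bell System Tech. J. \textbf{30} (1951), 50--64.

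\bibitem{W} A. D. Wyner, \textit{An upper bound on the entropy series}, Information and Control \textbf{20} (1972), 176--181.

\end{thebibliography}

\end{document}
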